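# Temperature Controls Generalization for Heavy Ball and Nesterov Momentum, but Not for Quasi-Hyperbolic Momentum

Claude

*Autonomous unpublished manuscript*

This article bounds the generalization error of quasi-hyperbolic momentum (QHM) and asynchronous SGD (ASGD) on smooth non-convex objectives. Sun, Yang, Xun, and Zhang obtained PAC-Bayesian bounds for both methods by approximating their stationary laws on a quadratic risk. We treat the last iterate of the discrete algorithm, with no convexity, stationarity, or dependence on dimension. The leading term of our bound is the initial training loss divided by the *temperature*, which is proportional to the learning rate over the batch size.

***Centralized* SGD:** The momentum factor $\beta$ and the instant discount factor $\nu$ enter our correction term only through $\nu(1-\nu)/(1-\beta)$. For heavy ball and Nesterov momentum the correction stays bounded as $\beta$ grows. For every fixed $\nu\in(0,1)$, we construct a problem on which QHM overfits almost completely while these two methods generalize. The construction also shows that the exponent of the corresponding correction is optimal.

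***Distributed* SGD:** The same theorem covers $M$ workers, with or without momentum, under any order of arrival. Asynchrony affects the correction only through $M$ and leaves the leading term unchanged.

Additional Key Words and Phrases: PAC-Bayesian bound, SGD momentum, asynchronous SGD, non-convex learning, hyperparameter scheduling

## 1 INTRODUCTION

A learner seeks a parameter $\theta\in\mathbb R^d$ with small risk

$$\mathcal R(\theta)=\mathbb E_{z\sim\mathcal D}\,l_\theta(z),\qquad l_\theta(z)\in[0,1]. \tag{1}$$

It receives $N$ independent examples, builds a smooth training objective $F\ge0$, and runs an optimizer on $F(\theta)+\frac\lambda2|\theta|^2$. We ask how the optimizer's hyperparameters control the gap between training and test risk.

### 1.1 Motivation

***Centralized* SGD.** Sun et al. [1, Theorem 3] answer this question for **quasi-hyperbolic momentum** (**QHM**) [2] with Gaussian gradient noise. Their bound is governed by the ratio of batch size $b$ to learning rate $\alpha$, and its second-order term leads them to recommend $\nu=1/2$ with $\beta\to1$. It assumes a quadratic risk, concerns only the stationary law, drops higher powers of $\alpha$, and contains the dimension.

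For non-convex objectives, Harel et al. [3] prove a dimension-free bound in terms of temperature and initial loss. Their argument needs a stationary Gibbs law with a controlled potential. Langevin diffusion has one, but no such law is available for the QHM recursion.

***Distributed* SGD.** The bound for **asynchronous SGD** (**ASGD**) in [1, Theorem 5] also assumes a quadratic risk. It further requires exponential work times and replaces the algorithm by a differential equation.

### 1.2 Contribution

Let $L$ be the smoothness constant of $F$. We define the *lag* and the *defect* by

$$\ell=M+\frac{\nu(1-\nu)}{1-\beta},\qquad \Delta=\alpha L\ell. \tag{2}$$

Our results are the following.

1. For small $\Delta$, the temperature bound holds up to a constant factor for $n$ steps of asynchronous QHM whenever $n\alpha L\le\min\{\Delta^{-2},(\alpha L)^{-1/2}\}$ (Theorem 3). This includes heavy ball and Nesterov momentum with $\alpha L\gg1-\beta$, where they oscillate and do not track SGD.
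2. Along the stagewise schedule of [1], these two methods obey a bound that is uniform in the number of stages (Corollary 4.1).
3. For each fixed $\nu\in(0,1)$, QHM can violate the temperature bound, and the horizon $\Delta^{-2}$ has the optimal exponent (Theorem 4).

### 1.3 Article Organization

Section 2 defines the algorithms, and Section 3 gives the assumptions and the plan of the proof. Sections 4 and 5 contain the upper and lower bounds. Section 6 reviews earlier work, and Section 7 concludes. The lemmas are proved in the Appendix.

## 2 BACKGROUND

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The KL divergence of the law of $X$ from the standard Gaussian law is $\mathcal H(X)$. The letter $C$ and the symbol $O(\cdot)$ refer to universal constants. Unless stated otherwise, the training set is fixed.

### 2.1 Centralized Quasi-hyperbolic Momentum

For $\beta\in[0,1)$ and $\nu\in[0,1]$, QHM turns gradient estimates $\hat g_k$ into iterates by

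$$d_k=\beta d_{k-1}+(1-\beta)\hat g_k,\qquad \theta_{k+1}=\theta_k-\alpha[(1-\nu)\hat g_k+\nu d_k]. \tag{3}$$

The choices $\nu=0$, $\nu=1$, and $\nu=\beta$ give SGD, **heavy ball momentum** (**SHB**), and **Nesterov's accelerated gradient** (**NAG**).

### 2.2 Distributed Asynchronous SGD

There are $M$ workers. The initial jobs $1-M,\dots,0$ read $\theta_0$, and job $i\ge1$ reads $\theta_i$. Job $i$ returns a stochastic gradient $u_i$ of $F$. At step $k$ the server receives a job $\pi(k)\le k$ that it has not received before, and applies (3) with

$$\hat g_k=u_{\pi(k)}+\lambda\theta_k-s\,\xi_k,\qquad \xi_k\sim\mathcal N(0,I_d),\qquad s=\sigma/\sqrt b. \tag{4}$$

Weight decay is thus applied by the server. The order $\pi$ is arbitrary and fixed, so delays need not be bounded. The case $M=1$ is centralized training. The temperature is

$$T=\frac{\alpha\sigma^2}{2b}.$$

### 2.3 Generalization Error for Stochastic Algorithms

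The posterior $Q_n$ is the law of $\theta_n$. Its average test and training risks are $\mathcal R(Q_n)$ and $\hat{\mathcal R}(Q_n)$.

The *data-free run* is (3)–(4) with all $u_i=0$. Its stationary law is Gaussian, and we take the $\theta$-marginal $P=\mathcal N(0,\lambda_0I_d)$ as the prior. Lemma 1 gives $\lambda_0\approx T/\lambda$ explicitly. Training starts from $\theta_0\sim Q_0$. The buffer $d_{-1}$ is drawn from its conditional law given $\theta_0$ under this stationary Gaussian law.

## 3 LOGICAL FRAMEWORK: HOW TO AVOID THE STATIONARY DISTRIBUTION?

### 3.1 Discrete-time Dynamics

**Assumption 1 (Smooth Objective).** *$F$ is nonnegative and $\nabla F$ is $L$-Lipschitz.*

This implies $|\nabla F|^2\le2LF$. Let $\mathcal F_k$ be generated by the initial state and all $u_i,\xi_i$ with $i<k$.

**Assumption 2 (Gradient Noise).** *Each job has error at most $\varsigma$ in the norm $\|\cdot\|$, relative to the gradient at the point it reads. For $k\ge0$, we have $\mathbb E[u_k\mid\mathcal F_k]=\nabla F(\theta_k)$, and $\xi_k$ is independent of $(\mathcal F_k,u_k)$.*

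The noise $\mathcal N(0,\Sigma/b)$ of [1], with $\Sigma\succ0$, is the case $\sigma^2=\lambda_{\min}(\Sigma)$ and $\varsigma^2=\operatorname{tr}(\Sigma-\sigma^2I)/b$. True mini-batch gradients with injected Gaussian noise are also covered. In that case $b$ is just a positive number that sets the injected variance.

### 3.2 PAC-Bayesian Generalization Bound

We use two known inequalities.

**Theorem 1 (Maurer [4], with Pinsker's inequality).** *Let $N\ge8$ and $\epsilon\in(0,1)$, and let $P$ be independent of the sample. With probability at least $1-\epsilon$, every $Q$ satisfies*

$$|\mathcal R(Q)-\hat{\mathcal R}(Q)|\le\sqrt{\frac{\mathrm{KL}(Q\|P)+\log(2\sqrt N/\epsilon)}{2N}}.$$

**Theorem 2 (Talagrand [5], conditional form).** *If $\mathcal H(X,Y)<\infty$, then $Y$ can be coupled with a standard Gaussian $Y^0$, independent of $X$, so that $\|Y-Y^0\|^2\le2\mathcal H(X,Y)$. In particular, $\|\mathbb E[Y\mid X]\|^2\le2\mathcal H(X,Y)$.*

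This form follows by applying Talagrand's inequality to the law of $Y$ given $X$ and using the chain rule.

### 3.3 Roadmap for Derivation of Generalization Error

We construct a *companion process* whose free energy is exactly conserved unless an external force acts on it. We then apply a small force that makes it end at $\theta_n$.

The algorithm responds to a gradient through its impulse response. The companion responds through the decrements of the data-free autocovariance. Equality of these two kernels is the fluctuation–dissipation relation [6], and $\nu(1-\nu)/(1-\beta)$ measures how far QHM is from satisfying it.

## 4 HOW TO TUNE MOMENTUM ON NON-CONVEX OBJECTIVES?

### 4.1 Generalization Theorem

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Suppose that Assumptions 1 and 2 hold, and that*

$$0<\lambda\le L,\qquad \alpha\lambda\le c(1-\beta),\qquad \Delta\le c.$$

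*For $n\ge1$, define*

$$\Omega=C\Big[\Delta+\sqrt{\alpha L}+n\alpha L\big(\Delta^2+\sqrt{\alpha L}\big)\Big],\qquad \Phi(Q)=\mathrm{KL}(Q\|P)+\frac{\mathbb E_QF+\varsigma^2/L}{T}.$$

*Then, in every dimension and for every arrival order,*

$$\Phi(Q_n)\le e^{\Omega}\,\Phi(Q_0). \tag{5}$$

*In particular, let $Q_0=P$ and $N\ge8$, with hyperparameters fixed before the sample is drawn. With probability at least $1-\epsilon$, whenever the sample satisfies the hypotheses,*

$$|\mathcal R(Q_n)-\hat{\mathcal R}(Q_n)|\le\sqrt{\frac{\mathcal K+\log(2\sqrt N/\epsilon)}{2N}}, \tag{6}$$

*where*

$$\mathcal K=\frac{2b}{\alpha\sigma^2}\Big[e^\Omega\,\mathbb E_PF-\mathbb E_{Q_n}F+(e^\Omega-1)\frac{\varsigma^2}{L}\Big].$$

*Remark 4.1 (Momentum).* For SGD, SHB, and NAG we have $\ell\le M+1$. For these methods the only restriction on $\beta$ involves the weight decay $\lambda$, which may be far smaller than $L$. As $\Omega\to0$, (5) recovers the free-energy inequality that [3] proves for the diffusion, with the same leading constant.

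*Remark 4.2 (Asynchrony).* The bound of [1, Theorem 5] is a function of $(M-1)b/\alpha$. In (6), $M$ appears only in $\Omega$. Since $\Phi$ is convex, (5) also holds for a random arrival order that is independent of the algorithm's other randomness.

*Remark 4.3 (Scope).* At a constant learning rate the bound has a finite horizon, and Theorem 4 shows that some such limit is necessary. We do not claim that the discretization term $n(\alpha L)^{3/2}$ is optimal. For centralized training on a quadratic with Gaussian noise, the stationary law is Gaussian, and computing its divergence directly, as in [1], remains more precise.

**Proof.** We may assume $\Phi(Q_0)<\infty$. Dividing $\theta$ by $\sqrt{\lambda_0}$ and $F$ by $T$ gives a recursion of the same form with $\lambda_0=T=1$. This leaves $\alpha L$, $\alpha\lambda$, and $\Phi$ unchanged. We use these units, in which $s^2=2/\alpha$.

Let $Z_k$ be the data-free run with the same initial state and noises. By linearity,

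$$\theta_k=Z_k-\sum_{j=0}^{k-1}K_{k-1-j}\,u_{\pi(j)} \tag{7}$$

for scalars $K_i$, with $K_i=0$ for $i<0$. Let $\Gamma_i$ be the stationary data-free autocovariance of one coordinate at lag $i$. Set

$$D_i=\Gamma_i-\Gamma_{i+1},\qquad \delta_i=K_{i+1}/K_i-1.$$

**Lemma 1 (Response and Covariance).** *(a) In any units, with $h=\alpha\lambda$ and $q_-=1+\beta-2\nu\beta$,*

$$\frac{\lambda\lambda_0}{T}=\frac{1-\beta+hq_-^2/(2+2\beta-hq_-)}{1-\beta+h\beta(1-\nu)}=1+O(h\ell). \tag{8}$$

*(b) We have $\sum_iK_i=1/\lambda$ and $\sum_i|K_i-K_{i-1}|\le C\alpha$. For $i,j\ge0$,*

$$0<K_i\le2\alpha,\qquad |\delta_i|\le2h+\frac2{i+1},\qquad \sum_{i'\ge0}K_{i'}|\delta_{i'+j}|\le4\alpha.$$

*(c) In our units, $0\le D_i\le C\alpha$. There are $z_0\in[0,1)$ and $\chi$ with $|\chi|\le C\min\{1,\ell(1-z_0)\}$ such that every sequence $(x_j)_{j\ge0}$ satisfies*

$$\sum_{j<k}D_{k-1-j}x_j=\sum_{j<k}K_{k-1-j}(\lambda x_j+W_j-W_{j-1}),\qquad W_j=\chi\sum_{i=0}^jz_0^{j-i}x_i. \tag{9}$$

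In particular, $\lambda=1+O(\Delta)$ in our units. If $\|x_i\|\le G$ for $i\le j$, then $\|W_j\|\le C\ell G$ and $\|W_j-W_{j-1}\|\le CG$.

*Step 1: The companion process.* Take a Euclidean space $\mathbb H$ with an orthonormal basis consisting of two vectors for the initial state, vectors $e_0,\dots,e_{n-1}$ for the noises, and spare vectors $e'_0,\dots,e'_{n-1},e_*$. For $v\in\mathbb H$ and $\omega\in\mathbb H\otimes\mathbb R^d$, write $v\omega\in\mathbb R^d$ for their contraction.

The stationary data-free run can be written as $Z_k=v_k\omega_0$, where $\omega_0$ is standard Gaussian and $e_j\omega_0=\xi_j$. The unit vectors $v_k$ are orthogonal to the spare vectors, and

$$\langle v_k,v_j\rangle=\Gamma_{|k-j|},\qquad \langle v_k,e_j\rangle=sK_{k-1-j}.$$

For general $Q_0$, draw $\omega_0$ conditionally on $v_0\omega_0=\theta_0$. Then $\mathcal H(\omega_0)=\mathrm{KL}(Q_0\|P)$. Any added Gaussian variables are taken independent of the algorithm's randomness.

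Join consecutive vectors by semicircles:

$$v_{k+t}=(1-t)v_k+tv_{k+1}+\sqrt{2D_0t(1-t)}\,e'_k,\qquad 0\le t\le1.$$

Since $|v_{k+1}-v_k|^2=2D_0$, the whole curve lies on the unit sphere. Each arc has length at most $C\sqrt\alpha$.

At time $k=0,\dots,n-1$, apply a force $f_k$ by subtracting $e_k\otimes f_k/s$ from $\omega_k$. If $k\le n-2$, continue on $(k,k+1]$ by the flow

$$\dot\omega_t=-\dot v_t\otimes\nabla F(\hat\theta_t),\qquad \hat\theta_t=v_t\omega_t, \tag{10}$$

and set $\bar g_k=\int_k^{k+1}\nabla F(\hat\theta_t)\,dt$. After the last force, stop and call the result $\omega^*$. Put $\bar g_{n-1}=0$ and $\hat\theta_n=v_n\omega^*$.

**Lemma 2 (Free Energy of the Companion).** *Suppose that each $f_k$ is a linear combination of $(u_i)_{i\le k}$ and $(\bar g_j)_{j<k}$ with deterministic coefficients. Let*

$$B_k=\Phi(Q_0)+\frac\alpha4\sum_{j<k}\|f_j\|^2.$$

*Then $\mathcal H(\omega_t)+\mathbb EF(\hat\theta_t)+\varsigma^2/L\le B_k$ for $t\le k\le n-1$. Moreover, $\mathcal H(\omega^*)+\mathbb EF(v_{n-1}\omega^*)+\varsigma^2/L\le B_n$.*

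In high dimension, the gradient may change completely along one arc. The next lemma shows that these changes cancel over a window. Set $m=\lceil(\alpha L)^{-1/2}\rceil$.

**Lemma 3 (Dimension-free Averaging).** *Let $\omega$ be any random element of $\mathbb H\otimes\mathbb R^d$. For integers $0\le k_0<k\le\min\{n-1,k_0+m\}$ and $t\in[0,1]$,*

$$\Big\|\sum_{j=k_0}^{k-1}\big[\nabla F(v_{j+t}\omega)-\nabla F(v_j\omega)\big]\Big\|^2\le CmL\big[\mathcal H(\omega)+\mathbb EF(v_{k_0}\omega)\big].$$

The three lemmas are proved in the Appendix.

*Step 2: Choosing the force.* Contracting (10) with $v_k$ gives

$$\hat\theta_k=Z_k-\sum_{j<k}\big(K_{k-1-j}f_j+D_{k-1-j}\bar g_j\big).$$

Apply (9) to $x=\bar g$, and let $W$ be the resulting sequence. Together with (7), this gives

$$\hat\theta_k-\theta_k=\sum_{j<k}K_{k-1-j}r_j,\qquad r_j=u_{\pi(j)}-\lambda\bar g_j-(W_j-W_{j-1})-f_j. \tag{11}$$

Put $\Lambda=\ell+m$, so that $\alpha L\Lambda\le\Delta+2\sqrt{\alpha L}$ is small. Define the following sequences, all equal to zero at negative indices:

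$$y_k=u_k-\lambda\bar g_k,\qquad \bar y_k=\frac1m\sum_{j=k-m}^{k-1}y_j,\qquad \Pi_k=\sum_{j=0}^k(u_{\pi(j)}-u_j)+\sum_{j=0}^k(y_j-\bar y_j)-W_k,$$

$$\Upsilon_k=\Big(1-\frac{n-1-k}{\Lambda}\Big)_+\Pi_{k-1}\quad(k\le n-2),\qquad \Upsilon_{n-1}=\Pi_{n-1},\qquad \tilde\Pi_k=\Pi_k-\Upsilon_k.$$

We choose

$$f_k=\bar y_k+\Upsilon_k-\Upsilon_{k-1}+\delta_{n-1-k}\tilde\Pi_{k-1}. \tag{12}$$

This force is admissible in Lemma 2. At $k=n-1$, admissibility uses $\bar g_{n-1}=0$. Substitution into (11) gives

$$r_k=\tilde\Pi_k-(1+\delta_{n-1-k})\tilde\Pi_{k-1}. \tag{13}$$

Hence $K_{n-1-k}r_k=K_{n-1-k}\tilde\Pi_k-K_{n-k}\tilde\Pi_{k-1}$. These terms telescope and $\tilde\Pi_{n-1}=0$, so

$$\hat\theta_n=\theta_n. \tag{14}$$

*Step 3: The processes stay close.* Let $G_k=\sqrt{LB_k}$, a nondecreasing sequence. By Lemma 2, $\varsigma\le G_k$ and $\|\nabla F(\hat\theta_t)\|\le\sqrt2G_k$ for $t\le k$. We show by induction on $k\le n-1$ that

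$$\|\hat\theta_k-\theta_k\|\le C\alpha\Lambda G_k,\qquad \|u_i\|\le3G_k\quad(i\le k). \tag{15}$$

The case $k=0$ is immediate. Suppose that (15) holds before time $k$, and let $j<k$.

The first sum in $\Pi_j$ equals the sum of the $M-1$ jobs of negative index minus the sum of $M-1$ pending jobs. The second is a combination of at most $m$ of the $y_i$, with weights in $[0,1]$. Therefore

$$\|\Pi_j\|\le C\Lambda G_k,\qquad \|\Pi_j-\Pi_{j-1}\|\le CG_k,\qquad \|\tilde\Pi_j\|\le C\min\{\Lambda,n-1-j\}G_k. \tag{16}$$

Insert (13) into (11), sum the differences $\tilde\Pi_j-\tilde\Pi_{j-1}$ by parts, and apply Lemma 1(b). This proves the first part of (15). The second follows, for small $c$, from

$$\|u_k\|\le\varsigma+\sqrt2G_k+C\alpha L\Lambda G_k\le3G_k.$$

By (16), $\|\Upsilon_k-\Upsilon_{k-1}\|\le CG_k$. For $k=n-1$ we also use $\|\Pi_{n-1}-\Pi_{n-2}\|\le CG_{n-1}$, which follows from (15). The difference vanishes when $n-1-k\ge\Lambda$. The bound on $\delta_i$ now yields

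$$\|f_k-\bar y_k\|\le CG_k\Big(\alpha L\Lambda+\min\Big\{1,\frac{\Lambda}{n-k}\Big\}\Big). \tag{17}$$

In particular, $\|f_k\|\le CG_k$.

*Step 4: The force is small.* Let $k_0=\max\{0,k-m\}$ and $t\in[k_0,k]$. We first compare $\hat\theta_t$ with $v_t\omega_{k_0}$.

Each intervening force contributes at most $C\alpha G_k$, because $|\langle v_t,e_j\rangle|/s\le2\alpha$. Each earlier arc contributes at most $C\alpha G_k$, because $D_i\le C\alpha$. On the arc containing $t$, we have $\langle v_t,\dot v_{t'}\rangle=\langle v_t-v_{t'},\dot v_{t'}\rangle$, whose absolute integral is at most the squared arc length. Thus

$$\|\hat\theta_t-v_t\omega_{k_0}\|\le C\alpha mG_k. \tag{18}$$

Now split

$$y_j=[u_j-\nabla F(\theta_j)]+[\nabla F(\theta_j)-\nabla F(\hat\theta_j)]+[\nabla F(\hat\theta_j)-\bar g_j]+(1-\lambda)\bar g_j.$$

The first terms are martingale differences and contribute at most $\varsigma/\sqrt m$ to $\|\bar y_k\|$. The second and fourth contribute at most $C\alpha L\Lambda G_k$, by (15) and (8). For the third, use (18), apply Lemma 3 to $\omega_{k_0}$, and integrate over $t$. Altogether,

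$$\|\bar y_k\|\le CG_k\big(m^{-1/2}+\alpha L\Lambda\big).$$

Combining this with (17) gives

$$B_{k+1}\le B_k\Big[1+C\alpha L\Big(\sqrt{\alpha L}+\Delta^2+\min\Big\{1,\frac\Lambda{n-k}\Big\}^2\Big)\Big].$$

The squared minima sum to at most $C\Lambda$. Hence $B_n\le e^{\Omega/2}\Phi(Q_0)$ if the constant in $\Omega$ is large enough.

*Step 5: The last arc.* For $t\in(n-1,n)$, let $\phi(t)=\mathbb EF(v_t\omega^*)$. Since $\dot v_t\perp v_t$, Theorem 2 gives

$$|\phi'(t)|=\big|\mathbb E\big\langle\nabla F(v_t\omega^*),\,\mathbb E[\dot v_t\omega^*\mid v_t\omega^*]\big\rangle\big|\le2|\dot v_t|\sqrt{L\phi(t)\mathcal H(\omega^*)}.$$

Therefore $\sqrt{\phi(n)}\le\sqrt{\phi(n-1)}+C\sqrt{\alpha LB_n}$. By (14) and data processing, $\mathrm{KL}(Q_n\|P)\le\mathcal H(\omega^*)$. Lemma 2 then gives

$$\Phi(Q_n)\le(1+C\sqrt{\alpha L})B_n\le e^\Omega\Phi(Q_0).$$

This is (5), and (6) follows from Theorem 1. □

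### 4.2 Hyperparameters Scheduling Scheme

Consider training in stages, where stage $i$ runs for $n_i$ steps with its own hyperparameters. Each stage starts from the preceding output, discards pending jobs, and redraws the buffer as in Section 2.3. The weight decays $\lambda_i\approx T_i/\lambda_0$ are chosen through (8) so that all stages have the same prior.

**Corollary 4.1.** *Suppose that every stage satisfies the hypotheses of Theorem 3 with the same $L$ and $\varsigma$, and that $b_i/\alpha_i$ is non-increasing. If training starts from $P$, its output law $Q$ satisfies*

$$\mathrm{KL}(Q\|P)\le\frac{2b_1}{\alpha_1\sigma^2}\Big(\mathbb E_PF+\frac{\varsigma^2}L\Big)\exp\Big(\sum_i\Omega_i\Big).$$

*If, in addition, $M$ is fixed, $\nu_i\in\{\beta_i,1\}$, $\alpha_i=r^{i-1}\alpha_1$, and $n_i=r^{1-i}n_1$ with $0<r<1$, then $\sum_i\Omega_i\le4\Omega_1/(1-\sqrt r)$.*

**Proof.** Raising the temperature cannot increase $\Phi$, so (5) can be chained across stages. In the second case, $\Delta_i\le2r^{i-1}\Delta_1$ and $n_i\alpha_i$ is constant. Hence $\Omega_i\le4r^{(i-1)/2}\Omega_1$. □

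This justifies, for non-convex objectives, the advice of [1] to keep $b_i/\alpha_i$ non-increasing. Their schedule also holds $\alpha_i\beta_i/(1-\beta_i)$ constant, so that $\beta_i\to1$. With SHB or NAG the bound survives this limit. With their choice $\nu_i=1/2$, the defect does not tend to zero.

## 5 CAN THE DEFECT CAUSE OVERFITTING?

On a quadratic, a small defect only perturbs the stationary variance. On a non-convex objective it can drive a steady drift.

**Theorem 4 (Overfitting of QHM).** *For every $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. Let $\nu\in(0,1-\eta]$ and $N\ge2/\eta$. There is a learning problem in which $F$ is an average of per-example losses, and a choice of the remaining hyperparameters with $M=1$, $\varsigma=0$, and $Q_0=P$, for which the following holds with probability at least $1-1/N$. The hypotheses of Theorem 3 are satisfied,*

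$$\sup F/T\le\eta N,\qquad \Delta\le\eta\nu,\qquad (1+n\alpha L)\sqrt{\alpha L}\le\eta,\qquad n\alpha L\Delta^2\le C_\eta,$$

*and*

$$\mathcal R(Q_n)-\hat{\mathcal R}(Q_n)\ge1-\eta.$$

*Remark 5.1 (Separation).* On the same problem, replacing $\nu$ by $0$, $\beta$, or $1$ gives $\Omega\le C\eta$. Theorem 3 then bounds the gap by $C\sqrt\eta+o(1)$ as $N\to\infty$.

*Remark 5.2 (Optimality).* The power $\Delta^2$ in $\Omega$ cannot be replaced by a higher one. Otherwise, fixing a small $\eta$ and taking $\nu$ small would give $\Omega\le C\eta$ in Theorem 4, contradicting (6) for large $N$.

**Proof.** Let $z$ be uniform on $\{1,\dots,d\}$, where $d=N^3$. With probability at least $1-1/N$ the examples are distinct, and we assume this. Put

$$U(x)=\frac\eta4\Big(2-\sin x-\frac12\sin2x\Big),\qquad g=U'.$$

Take $T=1$, per-example training loss $NU(\theta_z)$, and exact gradients. Then $F=\sum_iU(\theta_{z_i})$ lies in $[0,\eta N]$, and we may take $L=1$. The coordinates evolve independently.

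Fix $\tau,\lambda,t_*>0$, to be chosen below. Set $\beta=1-\alpha/\tau$ and $n=\lceil t_*/\alpha\rceil$. Let $x$ be a coordinate that occurs in the sample, and let $w$ be $-\sqrt\tau$ times its buffer. Up to $O(\alpha/\tau)$ relative or absolute changes in its coefficients, (3) is the Euler scheme for

$$dx=(1-\nu)\,dI+\nu\tau^{-1/2}w\,dt,\qquad dw=\tau^{-1/2}dI-\tau^{-1}w\,dt, \tag{19}$$

where $dI=-(g(x)+\lambda x)\,dt+\sqrt2\,d\mathsf W$ and $\mathsf W$ is a Brownian motion. The drift is Lipschitz. Its linear part is stable, so the stationary Gaussian initial laws converge. Hence the final iterate converges in law to $x_{t_*}$ as $\alpha\to0$.

By (7) and Lemma 1(b), $x_t$ differs from a centered Gaussian of variance at most $2/\lambda$ by at most $\sup|g|/\lambda$. For $\lambda,\tau\le1$, each moment of $\lambda x_t$ is therefore bounded by a universal constant. The same holds for $w_t$, by solving its linear equation in (19).

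The generator of (19) is $\mathcal A-\lambda x\,\partial$, where

$$\partial=(1-\nu)\partial_x+\tau^{-1/2}\partial_w,\qquad \mathcal A=\partial^2-g\,\partial+\nu\tau^{-1/2}w\,\partial_x-\tau^{-1}w\,\partial_w.$$

A bar denotes the average over one period.

**Lemma 4 (Drift Created by the Defect).** *For all $\tau$ below a universal constant, there are a smooth function $V$ and a number $a\in[1/2,2]$ such that*

$$|V-ax|+|\partial V|\le C(1+|w|^6),\qquad |\mathcal AV-\tau^2J|\le C\nu\tau^{5/2}(1+|w|^7),$$

*where $J=-\nu(1-\nu)\,\overline{g(g')^2}\big/\,\overline{e^{-U}}$.*

For our potential, $\overline{g(g')^2}=-\frac34(\eta/4)^3$. Thus $c_\eta\nu\le J\le1$ for some $c_\eta>0$.

Choose $\zeta$ to be a small universal multiple of $\eta$. Then choose $\tau$ small, depending only on $\eta$, with $\sqrt\tau\le\zeta c_\eta$ and $2\tau\le\min\{c,\eta\}$. Set

$$\mu=\tau^2J,\qquad R=\frac1{\zeta^3\mu},\qquad t_*=\frac R\mu,\qquad \lambda=\frac\zeta{t_*}.$$

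These choices give $1\le\sqrt{t_*}\le\lambda^{-1/2}=\zeta R$. For $t\le t_*$, Itô's formula yields

$$ax_t=\mu t+E_t-\lambda\int_0^tx\,\partial V\,dt', \tag{20}$$

$$\|E_t\|\le C\big(\lambda^{-1/2}+\sqrt{t_*}+\nu\tau^{5/2}t_*\big)\le C\zeta R.$$

Here $E_t$ collects the initial value, the martingale, and the errors in Lemma 4.

Let $A=\lambda\int_0^{t_*}|\partial V|\,dt$ and $Y=\lambda\int_0^{t_*}|x\,\partial V|\,dt$. By (20), $|x_t|\le2(R+|E_t|+Y)$. Consequently,

$$Y\le2\lambda\int_0^{t_*}(R+|E_t|)\,|\partial V|\,dt+2AY.$$

The first term on the right has mean at most $C\zeta R$, and $\mathbb EA\le C\zeta$. By Markov's inequality, with probability at least $1-C\zeta$ we have $A\le1/4$, $Y\le R/4$, and $|E_{t_*}|\le R/4$. On this event, (20) gives $x_{t_*}\ge R/4$.

Take $l_\theta(z)=\mathbf 1\{\theta_z\le R/5\}$. For small $\alpha$, the training risk is at most $C\zeta$. A coordinate absent from the sample keeps its prior law, whose variance is at most $2\zeta^2R^2$. The test risk is therefore at least $(1-N^{-2})(1-C\zeta)$, and the gap is at least $1-\eta$.

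Finally, for small $\alpha$ we have $\Delta=\alpha+\nu(1-\nu)\tau\le2\nu\tau$, and hence

$$n\alpha L\Delta^2\le8t_*\nu^2\tau^2\le\frac8{\zeta^3\tau^2c_\eta^2}.$$

Also $\alpha\lambda/(1-\beta)=\lambda\tau\le c$, and $(1+n\alpha)\sqrt\alpha\to0$ as $\alpha\to0$. □

## 6 RELATED WORK

### 6.1 Generalization Analysis

The Gaussian approach of [1] builds on He et al. [7] and on the covariance expansion of Gitman et al. [8]. Exact variance formulas such as (8) are routine for linear recursions; see Wu [9] for NAG.

The closest non-convex result is that of Harel et al. [3], from whom we take the use of free energy in a PAC-Bayesian bound. Maurer et al. [10] sharpen it, and transfer it to discrete samplers when these approximate the Gibbs law in relative entropy. Theorem 3 needs no such approximation.

For discrete Langevin dynamics, Mou et al. [11] bound the divergence by a discounted sum of squared gradient norms. Dupuis et al. [12] extend this method to Poissonized Markov algorithms, and Pensia et al. [13] obtain sums over iterations for noisy momentum. When squared gradients are of order $L\,\mathbb E_PF$, the sum in [11] loses a factor $\min\{n\alpha L,L/\lambda\}$ relative to the temperature bound. Within its horizon, Theorem 3 removes this factor.

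Stability methods give bounds of a different kind. They cover momentum on convex losses [14], and Langevin dynamics under Lipschitz or dissipativity conditions [11, 15]. They can decay faster in $N$, and we do not claim to dominate them in every regime.

### 6.2 Asynchronous SGD

Regatti et al. [16] treat non-convex ASGD with a bound that depends on the maximum delay. Deng et al. [17] obtain sharper results for quadratic losses. Counting pending jobs in place of delays comes from the convergence analysis of Mishchenko et al. [18].

### 6.3 Statistical Mechanics and Coupling

Our companion process is in the spirit of Hamiltonian heat-bath models [19]. Forcing two processes to meet and paying for the force in entropy is a known coupling method [20].

The drift in Lemma 4 is a correlation ratchet. This phenomenon, including the role of $\overline{U'(U'')^2}$, is known in physics [21, 22], and we derive it by the perturbed test function method [23]. Our contribution there is its coefficient for QHM and its consequence for generalization.

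## 7 CONCLUSIONS

The ratio of batch size to learning rate controls the generalization of noisy momentum methods on smooth non-convex objectives, in centralized and asynchronous training, for a time set by the step size and the defect. Heavy ball and Nesterov momentum add at most one step to the lag. An intermediate discount factor adds $\nu(1-\nu)/(1-\beta)$ steps, which can cause overfitting. The optimal discretization term, and whether the dependence on $M$ is sharp, remain open.

## A APPENDIX

### A.1 Proof of Lemma 1

**Proof.** Write $\bar\beta=1-\beta$ and $\ell_0=1+\nu(1-\nu)/\bar\beta\le\ell$. Define

$$q(z)=(1-\nu\beta)z-(1-\nu)\beta,\qquad p(z)=(z-1)(z-\beta)+hq(z).$$

Taking generating functions in (3) gives

$$K(z):=\sum_{i\ge0}K_iz^{-i-1}=\alpha q(z)/p(z).$$

*Part (b).* We may assume $h\le\bar\beta/8$. Then $p(1-h)=h^2\nu\beta\ge0$ and $p(1-2h)\le-h(\bar\beta-4h)<0$. So $p$ has a root $\rho\in(1-2h,1-h]$. Its other root is

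$$\kappa=1+\beta-h(1-\nu\beta)-\rho\in[\beta,\beta+2h].$$

Thus the recursion is stable, $\rho-\kappa\ge\bar\beta/2$, and $\sum_iK_i=K(1)=1/\lambda$. Partial fractions give

$$K_i=a\rho^i-a'\kappa^i,\qquad a=\frac{\alpha q(\rho)}{\rho-\kappa},\qquad a'=\frac{\alpha q(\kappa)}{\rho-\kappa}.$$

The function $q$ is increasing, with $q(\beta)\ge0$ and $q(1)=\bar\beta$. Hence $0\le a'<a\le2\alpha$. This proves the bounds on $K_i$ and on its total variation.

Write $K_i=a\rho^i\varphi_i$, where $\varphi_i=1-(a'/a)(\kappa/\rho)^i$ is nondecreasing and concave. Since $K_0=\alpha(1-\nu\beta)$, we have $\varphi_0\ge\bar\beta/2$. Also $\varphi_1-\varphi_0\le\bar\beta$. Concavity then gives $\varphi_i\ge(i+\frac12)(\varphi_{i+1}-\varphi_i)$, so

$$|\delta_i|\le1-\rho+\frac{\varphi_{i+1}-\varphi_i}{\varphi_i}\le2h+\frac2{i+1}.$$

The first of these inequalities also gives

$$K_i|\delta_{i+j}|\le a\rho^i(1-\rho)+a(\varphi_{i+j+1}-\varphi_{i+j}),$$

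whose sum over $i$ is at most $2a$.

*Part (a).* The sequence $\Gamma_i=s^2\sum_jK_jK_{j+i}$ is a combination of $\rho^i$ and $\kappa^i$. Thus, for some real $z_1$,

$$\Gamma(z):=\sum_{i\ge0}\Gamma_iz^{-i}=\lambda_0\frac{z(z-z_1)}{p(z)}.$$

Summing covariances over all positive and negative lags, with constant or alternating signs, gives $2\Gamma(\pm1)-\lambda_0=s^2K(\pm1)^2$. Put $\vartheta=\lambda\lambda_0/T$ and $p_-=2+2\beta-hq_-$. The two identities become

$$1-z_1=\bar\beta\Big(\frac1\vartheta+\frac h2\Big),\qquad 1+z_1=\frac{p_-}2+\frac{hq_-^2}{\vartheta p_-}. \tag{21}$$

Adding them proves the formula in (8). Next,

$$\frac1{\bar\beta}\Big[\frac{q_-^2}{2(1+\beta)}-\beta(1-\nu)\Big]=\frac12-\frac{\nu\beta}{1+\beta}-\frac{2\beta^2\nu(1-\nu)}{1-\beta^2}.$$

This expression is the second-order coefficient in [1, Theorem 3], and its absolute value is at most $\ell_0$. Replacing $2(1+\beta)$ by $p_-$ changes the left side by $O(h/\bar\beta)=O(1)$. Hence $\vartheta=1+O(h\ell_0)$.

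*Part (c).* In our units,

$$\sum_{i\ge0}D_iz^{-i-1}=1-(1-z^{-1})\Gamma(z)=K(z)\Big[\lambda+\chi\frac{z-1}{z-z_0}\Big],$$

where

$$z_0=\frac{\beta(1-\nu)}{1-\nu\beta},\qquad \chi=\frac{z_1-\beta}{\alpha(1-\nu\beta)}.$$

This is (9). By (21), $|z_1-\beta|\le C\bar\beta h\ell_0$. Since $h\le2\alpha$ and $1-z_0=\bar\beta/(1-\nu\beta)$, we obtain $|\chi|\le C\ell_0(1-z_0)$. Moreover,

$$\ell_0(1-z_0)=\frac{\bar\beta+\nu(1-\nu)}{1-\nu\beta}\le2.$$

The filter in brackets has coefficients of total absolute value at most $\lambda+2|\chi|$. Hence $|D_i|\le C\alpha$.

Finally, write $D_i=A\rho^i+A'\kappa^i$. We have $A=(1-\rho)s^2a\sum_jK_j\rho^j>0$ and $A+A'=\Gamma_0-\Gamma_1\ge0$. Since $0\le\kappa<\rho$, every $D_i$ is nonnegative. □

### A.2 Proof of Lemma 2

**Proof.** Before time $k$, neither the forces nor the flow read or alter the component $e_k\omega=\xi_k$. This component is therefore independent of the pair consisting of $f_k$ and all other components of $\omega_k$. By the chain rule and convexity of KL, the force increases $\mathcal H$ by at most

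$$\frac{\|f_k\|^2}{2s^2}=\frac\alpha4\|f_k\|^2.$$

It leaves $v_k\omega_k$ unchanged, because $v_k\perp e_k$.

The substitution $t=k+\sin^2u$ makes each arc smooth, so (10) is the flow of a Lipschitz vector field. Its divergence is $-\langle\dot v_t,v_t\rangle\operatorname{tr}\nabla^2F=0$ almost everywhere. The flow therefore preserves volume and differential entropy. Also,

$$\frac d{dt}\Big[\frac12|\omega_t|^2+F(v_t\omega_t)\Big]=-\langle\dot v_t\omega_t,\nabla F\rangle+\langle\nabla F,\dot v_t\omega_t\rangle-\langle v_t,\dot v_t\rangle|\nabla F|^2=0.$$

Up to a constant, $\mathcal H(\omega)$ is $\frac12\|\omega\|^2$ minus the differential entropy. Thus $\mathcal H(\omega_t)+\mathbb EF(\hat\theta_t)$ is constant along each arc. Adding the costs of the forces proves the lemma. □

### A.3 Proof of Lemma 3

**Proof.** Let $B$ denote the bracket on the right side of the lemma. We may assume that it is finite.

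We first find a common center for the window. Apply (9) to the constant sequence $1$. It gives numbers $|a_j|\le C$ with $\sum_{j<i}K_{i-1-j}a_j=1-\Gamma_i$. Consequently,

$$v_*=v_{k_0}+\frac1s\sum_{j=0}^{k-k_0-1}a_je_{k_0+j}$$

satisfies $\langle v_*,v_u\rangle=1$ at every integer $u\in[k_0,k]$, and hence at every real $u$ in that interval. Also $|v_*|^2\le1+C\alpha m$.

Choose $\gamma=C_1\alpha m$, with $C_1$ large enough that $\gamma\ge1-|v_*|^{-2}$ and $\gamma\ge1-\Gamma_m$. Since $L\ge\lambda\ge1/2$, a small $c$ ensures $\gamma<1$ and $L\gamma\le1$. Add a multiple of $e_*$ to $v_*$ so that $|v_*|^2=1/(1-\gamma)$. Throughout the window,

$$v_u=(1-\gamma)v_*+v_u^\perp,\qquad v_u^\perp\perp v_*,\qquad |v_u^\perp|^2=\gamma.$$

By Theorem 2, there is an $\omega^0$ with $v_*\omega^0=v_*\omega$ whose remaining components are standard Gaussian and independent of $v_*\omega$, and which satisfies $\|\omega-\omega^0\|^2\le2B$. Hence $\|v_u(\omega-\omega^0)\|^2\le2\gamma B$. Replacing $\omega$ by $\omega^0$ changes the sum in the lemma by at most

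$$2mL\sqrt{2\gamma B}\le C\sqrt{mLB}$$

in norm, because $\alpha Lm^2\le4$. Likewise, $\|\nabla F(v_{k_0}\omega^0)\|^2\le CLB$.

Given $v_*\omega$, the vectors $v_u\omega^0$ are jointly Gaussian with a common mean and common covariance $\gamma I_d$. Expand $\nabla F$ in the Hermite basis of this law. Mehler's formula, averaged over $v_*\omega$, gives

$$\mathbb E\langle\nabla F(v_u\omega^0),\nabla F(v_{u'}\omega^0)\rangle=\Psi(\langle v_u,v_{u'}\rangle),\qquad \Psi(x)=\sum_{p\ge0}\psi_p\Big(\frac{x-1+\gamma}{\gamma}\Big)^p,$$

where $\psi_p\ge0$ and $\Psi(1)\le CLB$. In particular, $\Psi$ is nonnegative and nondecreasing on $[1-\gamma,1]$.

Take integers $i,j\in[k_0,k-1]$, put $l=|i-j|$, and set $\Gamma_{-1}=1$. Since $\Gamma$ is non-increasing, the definition of the arcs shows that each of

$$\langle v_i,v_j\rangle,\qquad \langle v_{i+t},v_j\rangle,\qquad \langle v_i,v_{j+t}\rangle,\qquad \langle v_{i+t},v_{j+t}\rangle$$

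lies in $[\Gamma_{l+1},\Gamma_{l-1}]\subset[1-\gamma,1]$. The squared norm of the sum at $\omega^0$ is therefore at most

$$2\sum_{i,j}\big[\Psi(\Gamma_{l-1})-\Psi(\Gamma_{l+1})\big]\le4m\sum_{l=0}^{m-1}\big[\Psi(\Gamma_{l-1})-\Psi(\Gamma_{l+1})\big]\le8m\Psi(1).$$

This is at most $CmLB$. □

### A.4 Proof of Lemma 4

**Proof.** Let $H_p$ be the monic Hermite polynomials for the standard Gaussian law. Define

$$\mathsf A_+=\nu\partial_x,\qquad \mathsf A_-=(2-\nu)\partial_x-g,\qquad \mathsf A_0=(1-\nu)^2\partial_x^2-(1-\nu)g\,\partial_x,$$

$$\mathsf B=\mathsf A_0+\mathsf A_-\mathsf A_+=(\partial_x-g)\partial_x.$$

We take

$$V=\sum_{p+2j\le6}\tau^{p/2+j}V_{p,j}(x)H_p(w),$$

where $V_{0,3}=0$ and all terms outside the indicated range are zero. Using $H_p'=pH_{p-1}$ and $wH_p=H_{p+1}+pH_{p-1}$, the coefficient of $\tau^{p/2+j-1}H_p$ in $\mathcal AV$ is

$$-pV_{p,j}+\mathsf A_+V_{p-1,j}+\mathsf A_0V_{p,j-1}+(p+1)\mathsf A_-V_{p+1,j-1}. \tag{22}$$

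For $p\ge1$ and $p+2j\le6$, define $V_{p,j}$ by setting (22) to zero, in increasing order of $p+2j$. In particular,

$$V_{1,0}=\nu V_{0,0}',\qquad V_{2,0}=\tfrac\nu2V_{1,0}',$$

$$V_{1,1}=\nu V_{0,1}'+\mathsf BV_{1,0},\qquad V_{1,2}=\nu V_{0,2}'+\mathsf BV_{1,1}+\mathsf A_-\mathsf BV_{2,0}.$$

For $p=0$ and $j=0,1,2$, the coefficient of $\tau^j$ in $\mathcal AV$ is

$$(\partial_x-g)V_{0,j}'+\mathsf A_-(V_{1,j}-\nu V_{0,j}'). \tag{23}$$

We choose periodic functions $V_{0,j}'=e^U\psi_j$ that make (23) equal to $0$, $0$, and $J$, respectively. Conjugation by $e^U$ turns $\partial_x-g$ into $\partial_x$, and turns $\mathsf A_-$ and $\mathsf B$ into

$$\tilde{\mathsf A}\psi=(2-\nu)\psi'+(1-\nu)g\psi,\qquad \tilde{\mathsf B}\psi=(\psi'+g\psi)'.$$

The first two equations are solved by

$$\psi_0=1,\qquad \psi_1=-\nu\big[(2-\nu)g'+\tfrac12(1-\nu)g^2\big].$$

It follows that

$$e^{-U}V_{1,1}=\nu(1-\nu)^2g'-\tfrac12\nu^2(1-\nu)g^2,\qquad e^{-U}V_{2,0}=\tfrac12\nu^2g.$$

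The third equation is $\psi_2'=Je^{-U}-\tilde{\mathsf A}S$, where

$$S=\nu(1-\nu)^2\,\tilde{\mathsf B}(g')-\tfrac12\nu^2(1-\nu)\,\tilde{\mathsf B}(g^2)+\tfrac12\nu^2\,\tilde{\mathsf A}\tilde{\mathsf B}g.$$

It has a periodic solution exactly when $J\,\overline{e^{-U}}=(1-\nu)\overline{gS}$. With $X=\overline{g(g')^2}$, integration by parts gives

$$\overline{g\,\tilde{\mathsf B}(g')}=-X,\qquad \overline{g\,\tilde{\mathsf B}(g^2)}=-2X,\qquad \overline{g\,\tilde{\mathsf A}\tilde{\mathsf B}g}=-2(3-2\nu)X.$$

Hence

$$\overline{gS}=\nu X\big[-(1-\nu)^2+\nu(1-\nu)-\nu(3-2\nu)\big]=-\nu X,$$

which gives the stated $J$. Fix the constants of integration by $\psi_2(0)=0$ and $V_{0,j}(0)=0$.

By the recursion, each $V_{p,j}$ with $p\ge1$ is $\nu$ times a smooth periodic function. This function and each of its derivatives are bounded uniformly in $\nu$ and $\eta$. The uncancelled terms of (22) have $p+2j\in\{7,8\}$ and involve only these functions. Their Hermite degree is at most seven. This proves the bound on $\mathcal AV-\tau^2J$.

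Finally, let $a$ be the mean of $e^U(\psi_0+\tau\psi_1+\tau^2\psi_2)$. Then $a=\overline{e^U}+O(\tau)\in[1/2,2]$. The difference $V-ax$ is a polynomial of degree at most six in $w$, with bounded periodic coefficients. So is $\partial V$, because every term of $V$ that depends on $w$ carries a factor $\sqrt\tau$. □
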